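# Existence in the inverse first-hitting time problem with drift

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask which joint laws of exit time and exit side can be produced by a Brownian motion with deterministic, time-varying drift and variance between two constant boundaries. Both coefficients are unknown, and the law is atomless with full support on each side. We prove that a solution, continuous at positive times, exists whenever the two sides are balanced in the sense of an integral test. The test is sharp among regular gauges. We also prove that any two smooth positive densities on $(0,\infty)$, of total mass at most one, are the exit densities for exactly one smooth drift and one smooth positive volatility, if the behavior at time zero is left free. When the two sides are balanced by a power law near zero, we determine exactly when the process starts at the midpoint. The construction gives an estimator which is strongly consistent under the integral test.

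**Keywords and phrases:** statistics for stochastic processes, hitting time, inverse problem, time-varying drift, integral test, nonparametric estimation.

## 1. Introduction

This paper is about the inverse first-hitting time (IFHT) problem. In this problem the boundaries are fixed, a hitting distribution is prescribed, and the coefficients of the process are sought. We consider
$$X_t=a(t)+W_{v(t)},$$
where $W$ is a standard Brownian motion, $a$ is a deterministic integrated drift and $v$ is a deterministic integrated variance. We observe the time $\tau$ at which $X$ leaves $(-g,g)$ and the side $D=\pm1$ through which it leaves. Given a law for $(\tau,D)$, can $a$ and $v$ be chosen to produce it?

In statistics for stochastic processes, $\tau$ is the duration between two price changes and $D$ is the sign of the change (Renault, van der Heijden and Werker (2014)). Potiron (2026) solves the IFHT problem explicitly when $a=0$. Kikuchi, Li and Potiron (n.d.) estimate that solution and apply it to transaction data. They name the absence of drift as one of the main limitations of the model, and leave the case with drift open. In credit risk, time changes are used for the same purpose by Overbeck and Schmidt (2005), Davis and Pistorius (2015) and Vrins and Brigo (2026).

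These solutions change the clock of a process chosen in advance. A change of clock can fit the law of $\tau$, but it cannot alter the dependence between $D$ and the rank of $\tau$. For instance, if $a$ is proportional to $v$, then $D$ is independent of $\tau$. Nor can the drift simply be prescribed, since $a(t)=\mu t$ forces $|\mu|\,\mathbb E\tau\le g$ by optional stopping. We therefore construct drift and variance together.

In probability, the closest problem is the classical inverse first-passage problem, where the clock is fixed and the boundary is unknown. Anulova (1980) proves the existence of a semicontinuous boundary by discretization. Uniqueness and continuity are studied by Chen, Cheng, Chadam and Saunders (2011), Ekström and Janson (2016) and Klump (2022), and higher regularity by Chen, Chadam and Saunders (2022). In our problem the clock is unknown, and the two boundaries $\pm g-a$ must stay at distance exactly $2g$. This constraint does not survive semicontinuous limits, because a rapidly oscillating corridor acts on Brownian motion like a narrower one. That is the main difficulty.

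The same data arise in decision theory as response times and choices. Zhang et al. (2014) compute two freely moving boundaries numerically. Fudenberg, Newey, Strack and Strzalecki (2020) identify and test the model with constant drift and a symmetric moving boundary. Jones and Dzhafarov (2014) obtain a universality result by letting the drift be random across trials. Bal and Chou (2004) and Newton and Vega Coso (2026) reconstruct coefficients that depend on the state rather than on time. We know of no general existence theorem for deterministic time-varying coefficients between constant boundaries.

Let $F_\pm$ be the sub-distributions of $\tau$ on $\{D=\pm1\}$, and let $F=F_++F_-$. They must be atomless with full support, and we assume this throughout. Our contribution has four parts.

**(a) Existence and its threshold.** Suppose that, locally in $(0,\infty)$, an interval of $F$-mass $e^{-L}$ has mass at least $e^{-CLK(L)}$ on each side, where $K$ is a regular nondecreasing gauge. Every such law has a solution, continuous on $(0,\infty)$, if and only if
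$$\int_1^\infty\frac{dL}{L\sqrt{K(L)}}=\infty. \tag{1}$$

**(b) The smooth case.** Smooth coefficients on $(0,\infty)$ with positive volatility correspond bijectively to pairs of smooth positive densities of total mass at most one.

**(c) Natural sufficient conditions.** If $\mathbb P(D=1\mid\tau=t)$ stays away from $0$ and $1$ on bounded time intervals, the solution is continuous on $[0,\infty)$ and starts at $0$. If this probability merely lies in $(0,1)$, there is still a solution with $a$ continuous $F$-almost everywhere.

**(d) Estimation.** Under the balance condition with (1), the construction applied to binned data estimates $a$ and $v$ consistently.

Our main tool is a modulus of continuity for a discrete corridor in terms of its exit law. Its proof combines chaining, the four functions theorem of Ahlswede and Daykin (1978) in the form of Karlin and Rinott (1980), and the doubling of variables of Ishii and Lions (1990). We also need a uniqueness statement. We derive it from a two-sided version of the recursion of Ekström and Janson (2016) and the steepness order of Kolmogorov, Petrovskii and Piskunov (1937).

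Section 2 sets up the problem. Section 3 gives the construction and the estimator, and Section 4 the theory. Sections 5 and 6 discuss the results and conclude. All proofs are in Section 7, after the references.

## 2. Set-up: IFHT problem with drift

Fix $g>0$. Let $a:(0,\infty)\to\mathbb R$ be continuous, and let $v:[0,\infty)\to[0,\infty)$ be continuous and strictly increasing with $v(0)=0$. Put
$$X_t=a(t)+W_{v(t)},\qquad \tau=\inf\{t>0:|X_t|\ge g\}.$$
We call $(a,v)$ a *pair* if $\tau>0$ almost surely. We do not require $a$ to have a limit at $0$, because the starting point is itself determined by the data. On $\{\tau<\infty\}$ we set $D=X_\tau/g$. The *exit law* of the pair is
$$F_\pm(J)=\mathbb P(\tau\in J,\ D=\pm1). \tag{2}$$

A *target* consists of two atomless measures $F_+,F_-$ on $(0,\infty)$, each charging every nonempty open interval, such that $F=F_++F_-$ has mass at most one. We write $F_\pm(t)=F_\pm((0,t])$, and note that $F(t)<1$ for finite $t$. Every exit law is a target, since $X_t$ has a density and Wiener measure has full support. A *solution* for a target is a pair satisfying (2).

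A *gauge* is a nondecreasing function $K:[1,\infty)\to[1,\infty)$ such that $K(L)/L^{1/4}$ is nonincreasing. We put $\Psi(L)=LK(L)$, so that $\Psi(\lambda L)\le\lambda^{5/4}\Psi(L)$ for $\lambda\ge1$. For an interval $J$, define
$$L(J)=\log\frac{e}{F(J)},\qquad L_\pm(J)=\log\frac{e}{F_\pm(J)}.$$
The measures are *$K$-balanced on $I$*, with constant $C_0$, if
$$L_\pm(J)\le C_0\,\Psi(L(J))\quad\text{for every interval }J\subset I\text{ with }F(J)>0. \tag{3}$$
They are *$K$-balanced* if this holds on each compact interval $I\subset(0,\infty)$, with a constant depending on $I$.

For $K=1$, condition (3) says that $F_\pm(J)$ is bounded below by a constant times a power of $F(J)$. This holds for continuous positive densities. It also allows mutually singular measures, such as Lebesgue measure and a biased Bernoulli measure. The gauge $K(L)=(1+\log L/(4p))^p$, with $p>0$, satisfies (1) exactly when $p\le2$.

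## 3. Estimation

In this section, we define a recursion which serves both to construct the solution and to estimate it.

Its *input* is a grid $0=t_0<\dots<t_N$ and numbers $q_k^\pm>0$, $1\le k\le N$, with total sum less than one. Its output consists of times $0=s_0<\dots<s_N$ and centers $c_1,\dots,c_N$ such that
$$\mathbb P\big(\kappa=k,\ \pm(W_{s_k}-c_k)\ge g\big)=q_k^\pm,\qquad \kappa=\min\{k\ge1:|W_{s_k}-c_k|\ge g\}. \tag{4}$$

Suppose that $k-1$ steps have been made. For $h>0$, the measure $\mathbb P(\kappa\ge k,\ W_{s_{k-1}+h}\in dx)$ has a positive density and mass larger than $q_k^-+q_k^+$. Let $x^-(h)<x^+(h)$ cut off mass $q_k^-$ on the left and $q_k^+$ on the right. The distance $x^+(h)-x^-(h)$ is continuous and tends to infinity with $h$. Its upper limit at $h=0$ is less than $2g$, because the measure at $h=0$ is carried by an open interval of length $2g$. Take the smallest $h$ for which the distance equals $2g$, and set
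$$s_k=s_{k-1}+h,\qquad c_k=x^+(h)-g.$$
Then (4) holds. The approximations of $a$ and $v$ are the step functions equal to $-c_k$ and $s_k$ on $(t_{k-1},t_k]$, the latter vanishing at $0$.

Now suppose that we observe $n$ independent copies of $(\tau,D)$, with empirical measures $\widehat F_\pm$. Choose integers $m_n$ with
$$m_n/\log n\to\infty,\qquad m_n/n\to0. \tag{5}$$
Let $t_k$ be the first time at which $(t_{k-1},t_k]$ contains at least $m_n$ exits on each side. Continue as long as possible and discard the last complete block. The estimators $\widehat a_n$ and $\widehat v_n$ are the step functions obtained from $q_k^\pm=\widehat F_\pm((t_{k-1},t_k])$.

## 4. Theory

In this section, we state the results. We first record the uniqueness statement needed in the proofs.

**Proposition 1.** *Two pairs whose exit laws agree on $(0,T]$ agree on $(0,T]$.*

Our main result gives existence and its exact threshold.

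**Theorem 1.** *Let $K$ be a gauge.*

*(a) If (1) holds, every $K$-balanced target has exactly one solution.*

*(b) If (1) fails, there is a $K$-balanced target, with almost everywhere positive densities, which has no solution.*

In the smooth case we can describe the set of exit laws completely. The process then satisfies $dX_t=\mu_t\,dt+\sigma_t\,dB_t$ for $t>0$, where $B$ is a Brownian motion, $\mu=a'$ and $\sigma^2=v'$.

**Theorem 2.** *The map (2) is a bijection from the pairs with $a,v\in C^\infty(0,\infty)$ and $v'>0$ onto the targets for which $F_+$ and $F_-$ have positive $C^\infty$ densities on $(0,\infty)$.*

The next result reads the condition $X_{0+}=0$ from the data.

**Theorem 3.** *Let $(a,v)$ be a pair whose exit law is $1$-balanced on some interval $(0,T]$. Then*
$$\lim_{t\to0}a(t)=0\quad\text{if and only if}\quad\lim_{t\to0}\frac{\log F_+(t)}{\log F_-(t)}=1.$$

**Corollary 1.** *Let $F$ be an atomless probability measure with full support in $(0,\infty)$. Let $\pi:(0,\infty)\to(0,1)$ be Borel, and bounded away from $0$ and $1$ on bounded sets. There is exactly one pair for which $\tau$ has law $F$ and $\mathbb P(D=1\mid\tau)=\pi(\tau)$, and it satisfies $a(0+)=0$. If $\pi$ is smooth and $F$ has a smooth positive density, then $a$ and $v$ are smooth on $(0,\infty)$ and $v'>0$.*

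If $a$ may be discontinuous on a null set, equivalence of the two sides is enough. By Theorem 1(b), the null set cannot be removed in general.

**Theorem 4.** *Let $(F_+,F_-)$ be a target with $F_+$ and $F_-$ mutually absolutely continuous. There exist a continuous strictly increasing $v$ with $v(0)=0$, and a locally bounded Borel function $a$, continuous $F$-almost everywhere, such that $|X_\tau|=g$ almost surely on $\{\tau<\infty\}$ and (2) holds.*

We finally give the consistency of the estimator.

**Theorem 5.** *Suppose that the law of the observations is a $K$-balanced target for a gauge satisfying (1), and that (5) holds. Let $(a,v)$ be its solution. Almost surely, $\widehat v_n\to v$ uniformly on bounded sets and $\widehat a_n\to a$ uniformly on compact subsets of $(0,\infty)$.*

## 5. Discussion

First, Theorem 5 covers every process $dX_t=\mu_t\,dt+\sigma_t\,dB_t$ with $X_0=0$, deterministic coefficients, $\sigma>0$ and $\int_0^T\mu_t^2/\sigma_t^2\,dt<\infty$ for all $T$. Indeed, inequality (7) below shows that its exit law is $1$-balanced. The theorem also applies to independent data that were not generated by a diffusion.

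Second, Theorem 2 shows that the model with time-varying drift and variance places no restriction on smooth positive densities of durations and signs. A good fit to these densities is therefore not evidence for the model. A volatility profile recovered in this way is a reparametrization of the exit law, and a structural interpretation of it needs further information.

Third, the problem has a geometric reading. Modulo $2g$, the boundaries $\pm g-a$ become the two sides of one curve on a space-time cylinder, and $F_\pm$ are the hitting distributions of these sides. Our problem is thus a heat-equation counterpart of conformal welding (see Bishop (2007)). Theorem 4 is in the spirit of the generalized welding of Hamilton (1991).

Finally, the results have limits. The test (1) is sharp for classes of targets, and we do not claim that it is necessary for an individual target. Outside the smooth case, we do not assert that $a$ has finite variation. We give no rate of convergence in Theorem 5.

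## 6. Conclusion

We have proved existence in the two-sided IFHT problem with unknown deterministic drift and variance under a sharp integral test. For smooth coefficients on $(0,\infty)$, we have characterized the exit laws completely. The proof is constructive and gives a consistent estimator.

## References

Ahlswede, R. and Daykin, D. E. (1978). An inequality for the weights of two families of sets, their unions and intersections. *Z. Wahrsch. Verw. Gebiete* **43** 183–185.

Angenent, S. (1988). The zero set of a solution of a parabolic equation. *J. Reine Angew. Math.* **390** 79–96.

Anulova, S. V. (1980). On Markov stopping times with a given distribution for a Wiener process. *Theory Probab. Appl.* **25** 362–366.

Bal, G. and Chou, T. (2004). On the reconstruction of diffusions from first-exit time distributions. *Inverse Problems* **20** 1053–1065.

Bishop, C. J. (2007). Conformal welding and Koebe's theorem. *Ann. of Math.* **166** 613–656.

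Chen, X., Chadam, J. and Saunders, D. (2022). Higher-order regularity of the free boundary in the inverse first-passage problem. *SIAM J. Math. Anal.* **54** 4695–4720.

Chen, X., Cheng, L., Chadam, J. and Saunders, D. (2011). Existence and uniqueness of solutions to the inverse boundary crossing problem for diffusions. *Ann. Appl. Probab.* **21** 1663–1693.

Davis, M. H. A. and Pistorius, M. R. (2015). Explicit solution of an inverse first-passage time problem for Lévy processes and counterparty credit risk. *Ann. Appl. Probab.* **25** 2383–2415.

Ekström, E. and Janson, S. (2016). The inverse first-passage problem and optimal stopping. *Ann. Appl. Probab.* **26** 3154–3177.

Fudenberg, D., Newey, W., Strack, P. and Strzalecki, T. (2020). Testing the drift-diffusion model. *Proc. Natl. Acad. Sci. USA* **117** 33141–33148.

Hamilton, D. H. (1991). Generalized conformal welding. *Ann. Acad. Sci. Fenn. Ser. A I Math.* **16** 333–343.

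Ishii, H. and Lions, P.-L. (1990). Viscosity solutions of fully nonlinear second-order elliptic partial differential equations. *J. Differential Equations* **83** 26–78.

Jones, M. and Dzhafarov, E. N. (2014). Unfalsifiability and mutual translatability of major modeling schemes for choice reaction time. *Psychol. Rev.* **121** 1–32.

Karlin, S. and Rinott, Y. (1980). Classes of orderings of measures and related correlation inequalities. I. *J. Multivariate Anal.* **10** 467–498.

Kikuchi, J. K., Li, C. Y. and Potiron, Y. (n.d.). Nonparametric estimation of hitting-time variance. Manuscript.

Klump, A. (2022). *The classical and the soft-killing inverse first-passage time problem: a stochastic order approach.* Dissertation, Universität Paderborn.

Kolmogorov, A. N., Petrovskii, I. G. and Piskunov, N. S. (1937). Étude de l'équation de la diffusion avec croissance de la quantité de matière et son application à un problème biologique. *Bull. Univ. État Moscou Sér. A* **1** 1–25.

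Ladyzhenskaya, O. A., Solonnikov, V. A. and Ural'ceva, N. N. (1968). *Linear and Quasilinear Equations of Parabolic Type.* American Mathematical Society.

Newton, T. and Vega Coso, J. A. (2026). Exit-pair rigidity, neutral restart laws, and inverse reconstruction in one dimension. arXiv:2611.27853.

Overbeck, L. and Schmidt, W. (2005). Modeling default dependence with threshold models. *J. Derivatives* **12**(4) 10–19.

Potiron, Y. (2026). First passage time and inverse problem for continuous local martingales. *J. Statist. Plann. Inference* **243** 106376.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* **34** 335–343.

Renault, E., van der Heijden, T. and Werker, B. J. M. (2014). The dynamic mixed hitting-time model for multiple transaction prices and times. *J. Econometrics* **180** 233–250.

Vrins, F. and Brigo, D. (2026). Exact calibration of structural models via time-change. arXiv:2609.12666.

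Zhang, S., Lee, M. D., Vandekerckhove, J., Maris, G. and Wagenmakers, E.-J. (2014). Time-varying boundaries for diffusion models of decision making and response time. *Front. Psychol.* **5** 1364.

## 7. Proofs

### 7.1. Estimates for corridors

We work in the time scale of $W$. Let $\mathbb S\subset(0,\infty)$ be either finite or an interval with left endpoint $0$. A *corridor* is a continuous function $c$ on $\mathbb S$ such that
$$\theta=\inf\{s\in\mathbb S:|W_s-c(s)|\ge g\}$$
is almost surely positive. Put
$$\nu_\pm(J)=\mathbb P\big(\theta\in J,\ \pm(W_\theta-c(\theta))\ge g\big),\qquad \nu=\nu_++\nu_-.$$
For a corridor, $L$, $L_\pm$ and balance refer to $\nu_\pm$. Replacing $c$ by $-c$ exchanges $\nu_+$ and $\nu_-$. A pair gives the corridor $c=-a\circ v^{-1}$, and the recursion gives the finite corridor $c(s_k)=c_k$.

We often use the bound $\mathbb P(\max_{[0,s]}W\ge x)\le e^{-x^2/(2s)}$ for $x\ge0$. Also, let $\phi$ be absolutely continuous with $\phi(0)=0$ and $\mathcal E=\int_0^s\phi'^2<\infty$. The Cameron–Martin formula and the Cauchy–Schwarz inequality give, for Borel sets $A$ of paths on $[0,s]$,
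$$\mathbb P(W+\phi\in A)\ge e^{-\mathcal E}\,\mathbb P(W\in A)^2. \tag{6}$$
The same holds with $W$ and $W+\phi$ exchanged. Let $\nu^0$ be the law of the exit time of $W$ from $(-g,g)$. Each side carries half of $\nu^0$. Hence the corridor $c=\phi$ satisfies, for $J\subset(0,s]$,
$$\nu_\pm(J)\ge\tfrac14e^{-\mathcal E}\nu^0(J)^2\ge\tfrac14e^{-3\mathcal E}\nu(J)^4. \tag{7}$$

**Lemma 1.** *Let $\mathbb S$ be finite and $\mathbb P(\theta=\infty)\ge\alpha>0$. For $s\in\mathbb S$ and $0\le u<s$,*
$$s\le g^2/\alpha^2,\qquad |c(s)|\le M:=g+g\alpha^{-3/2},\qquad \nu((u,s])\ge\alpha\,\mathbb P(|W_{s-u}|\ge g).$$

*Proof of Lemma 1.* We have $\alpha\le\mathbb P(|W_s-c(s)|<g)\le g/\sqrt s$. Chebyshev's inequality gives $|c(s)|\le g+\sqrt{s/\alpha}$. Given the path up to time $u$, the probability that $|W_s-c(s)|\ge g$ is at least $\mathbb P(|W_{s-u}|\ge g)$. Integrating over $\{\theta>u\}$ gives the last bound. □

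The next lemma says that a boundary which is often hit cannot recede quickly.

**Lemma 2.** *For any corridor, $s\in\mathbb S$, $h>0$ and $u\in\mathbb S\cap[s-h,s]$,*
$$\pm\big(c(s)-c(u)\big)\le2\sum_{j\ge1}\sqrt{2^{-j}h\;L_\pm([s-2^{-j}h,s])}.$$

*Proof of Lemma 2.* By symmetry, take the sign $+$. Let $m(r)$ be the infimum of $c$ on $\mathbb S\cap[s-r,s]$, and let $x\in\mathbb S\cap[s-2r,s-r)$. An upper exit during $[s-r,s]$ requires $W_x<c(x)+g$ and $\max_{[x,s]}W\ge m(r)+g$. Thus
$$\nu_+([s-r,s])\le\exp\big(-(m(r)-c(x))_+^2/(4r)\big).$$
It follows that $m(2r)\ge m(r)-2\sqrt{rL_+([s-r,s])}$. Sum over $r=2^{-j}h$, and use $m(r)\to c(s)$ as $r\to0$. □

Conversely, a boundary which advances is often hit.

**Lemma 3.** *In the setting of Lemma 1, let $s\in\mathbb S$ with $s\ge\delta>0$. Let $E:[0,s]\to[0,\infty)$ be Lipschitz with $E(0)=0$. Suppose that $c(u)\le c(s)+E(s-u)$ for all $u\in\mathbb S\cap(0,s]$. Then, for $0<r\le s/2$,*
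$$L_-([s-r,s])\le C_1+2\log(1/r)+\int_0^sE'^2,$$
*where $C_1\ge0$ depends only on $g,\alpha,\delta$.*

*Proof of Lemma 3.* We use Theorem 2.1 of Karlin and Rinott (1980). If nonnegative measurable functions on $\mathbb R^k$ satisfy $f_1(x)f_2(x')\le f_3(x\wedge x')f_4(x\vee x')$ for all $x,x'$, then $\int f_1\int f_2\le\int f_3\int f_4$.

Let $u_1<\dots<u_k=s$ be the points of $\mathbb S\cap(0,s]$. Put $z=M+g$ and $y=z+c(s)-g+E(s)\ge0$. Let $\varpi_y$ be the density of $(y+W_{u_i})_{i\le k}$. Since the Gaussian kernel is totally positive of order two,
$$\varpi_0(x)\,\varpi_y(x')\le\varpi_0(x\wedge x')\,\varpi_y(x\vee x').$$
Define three sets of sequences:

- $A_1$ consists of those that stay in the corridor;
- $A_2$ consists of those with $x_i>c(u_i)-g$ whenever $u_i<s-r$, and with $x_k\le c(s)-g$;
- $A_3$ consists of those whose first exit is a lower exit during $[s-r,s]$.

If $x\in A_1$ and $x'\in A_2$, then $x\wedge x'\in A_3$. Apply the theorem to $\varpi_0\mathbf 1_{A_1}$, $\varpi_y\mathbf 1_{A_2}$, $\varpi_0\mathbf 1_{A_3}$ and $\varpi_y$. This gives
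$$\nu_-([s-r,s])\ge\alpha\int_{A_2}\varpi_y.$$

Let $Z_u=z+W_u+E(s)-E(s-u)$. If $Z>0$ on $[0,s-r)$ and $Z_s\le0$, then $(y+W_{u_i})_i\in A_2$. For $z+W$ in place of $Z$, this event has probability $\frac12\mathbb P(s-r\le T_z\le s)$, where $T_z$ is the hitting time of $-z$ by $W$. The density of $T_z$ is bounded below on $[\delta/2,g^2/\alpha^2]$, so this probability is at least a constant times $r$. Inequality (6) concludes the proof. □

Balance makes these two lemmas compete. This gives the main estimate.

**Lemma 4.** *In the setting of Lemma 1, suppose that the corridor is $K$-balanced on $[s_*,\infty)$ with constant $C_0$, where $s_*\ge0$ and $K$ satisfies (1). For each $\delta>0$ there is a continuous nondecreasing function $\omega$ with $\omega(0)=0$, depending only on $g,\alpha,K,C_0,\delta$, such that*
$$|c(s)-c(u)|\le\omega(|s-u|)\qquad\text{for }s,u\in\mathbb S\cap[s_*+2\delta,\infty).$$

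*Proof of Lemma 4.* Choose $\varepsilon\in(0,1/8]$ such that
$$2\varepsilon M\le1,\qquad 2\varepsilon\sqrt{C_0}\sum_{j\ge1}2^{-j/2}(7j)^{5/8}\le1. \tag{8}$$
Then choose $r_0\in(0,\min(1,\delta)]$ such that
$$\frac{4\varepsilon^2M^2}{K(1)\sqrt h}\ge1+C_1+2\log(1/h)\qquad\text{for }0<h\le r_0. \tag{9}$$
Define
$$\omega(r)=2M\exp\Big(-\varepsilon\int_r^{r_0}\frac{dx}{x\sqrt{K(1/x)}}\Big)\qquad\text{for }0<r\le r_0,$$
with $\omega(r)=2M$ for $r\ge r_0$ and $\omega(0)=0$. Continuity at $0$ is exactly condition (1).

Put $A=2M/\delta$ and $\Pi(s)=A(s_*+2\delta-s)_+$. It suffices to show that
$$\Phi(u,s)=c(s)-c(u)-\omega(|s-u|)-\Pi(s)-\Pi(u)$$
is nonpositive on $\mathbb S^2$. Suppose that it has a positive maximum at $(u,s)$. Replacing $c$ by $-c$ if necessary, we may assume that $h=s-u>0$. Since $c(s)-c(u)\le2M$, we have $h<r_0$ and $u>s_*+\delta$.

Let $x\in\mathbb S$ with $x\le s$. We have $\Phi(u,x)\le\Phi(u,s)$ and $|x-u|\le\max(h,s-x)$. Therefore
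$$c(x)\le c(s)+E(s-x),\qquad E(r)=(\omega(r)-\omega(h))_++Ar.$$
Set
$$B=\frac{\varepsilon^2\omega(h)^2}{hK(1/h)}.$$
For $h\le r\le r_0$ we have $\omega(r)\le\omega(h)(r/h)^{1/8}$ and $K(1/r)\ge K(1/h)(h/r)^{1/4}$. Hence
$$\int_h^{r_0}\omega'(r)^2dr=\int_h^{r_0}\frac{\varepsilon^2\omega(r)^2}{r^2K(1/r)}\,dr\le2B,$$
and $\int_0^sE'^2\le4B+2A^2g^2/\alpha^2$. The last term depends only on $g,\alpha,\delta$, and we take it to be included in the constant $C_1$ used in (9).

Moreover, $2Mh^{1/8}\le\omega(h)\le2M$ and $1\le K(1/h)\le K(1)h^{-1/4}$. By (8) and (9),
$$1+C_1+2\log(1/h)\le B\le1/h.$$
Let $J_j=[s-2^{-j}h,s]$ for $j\ge1$. Lemma 3 gives
$$L(J_j)\le L_-(J_j)\le5B+2j\le7jB.$$
By balance and $K(B)\le K(1/h)$,
$$L_+(J_j)\le C_0(7j)^{5/4}BK(B)\le C_0(7j)^{5/4}\varepsilon^2\omega(h)^2/h.$$
Lemma 2 and (8) now yield $c(s)-c(u)\le\omega(h)$. This contradicts $\Phi(u,s)>0$. □

We also need to prevent the clock from stopping in the limit.

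**Lemma 5.** *Let $\mathbb S$ be finite, let $u<u'$ belong to $\mathbb S$, and let $m>0$. Suppose that one of the following holds.*

*(i) $\nu((u,u'])\ge m$, and the corridor is $K$-balanced on $(u,u']$ with constant $C_0$.*

*(ii) $(\nu_+\wedge\nu_-)((u,u'])\ge m$.*

*Then $u'-u$ is bounded below by a positive constant depending only on $g$, $m$ and, in case (i), on $K$ and $C_0$.*

*Proof of Lemma 5.* Put $H=u'-u$. Let $\nu'$ be the restriction to $(u,u']$ of $\nu$ in case (i), and of $\nu_+\wedge\nu_-$ in case (ii). There is $s\in\mathbb S\cap(u,u']$ such that
$$\nu'([s-r,s])\ge mr/(2H)\qquad\text{for all }0<r\le H.$$
Otherwise, proceeding from the right, we could cover $\mathbb S\cap(u,u']$ by disjoint intervals violating this bound. Their total length is at most $2H$, so their total mass would be less than $m$.

In both cases it follows that, for $j\ge0$,
$$L_\pm\big([s-2^{-j}H,s]\cap(u,u']\big)\le C(1+j)^{5/4}.$$
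The case $j=0$ gives $\nu_\pm((u,s])\ge e^{-C}$. Lemma 2 gives $|c-c(s)|\le C'\sqrt H$ on $\mathbb S\cap[u,s]$.

By symmetry, assume that $c(s)\ge0$. An upper exit during $(u,s]$ requires
$$\max_{[u,u+H]}(W-W_u)\ge H^{1/4}\qquad\text{or}\qquad|W_u-c(s)-g|\le C'\sqrt H+H^{1/4}.$$
The density of $W_u$ at $x$ is at most $1/|x|$, whatever $u$ is. So both probabilities tend to $0$ with $H$, uniformly in $u$ and in $c(s)\ge0$. Their sum is at least $e^{-C}$, which bounds $H$ from below. □

### 7.2. Uniqueness

Let $P_h$ denote convolution with the law of $W_h$. For a pair, define
$$G(t,x)=F_-(t)+\mathbb P(\tau>t,\ W_{v(t)}\le x).$$
This function is continuous for $t>0$. By the full support of Wiener measure, $G(t,\cdot)$ lies strictly between $F_-(t)$ and $1-F_+(t)$ exactly on $(-a(t)-g,-a(t)+g)$. Let $R_t$ truncate the values of a function to $[F_-(t),1-F_+(t)]$.

**Lemma 6.** *Let $0=t_0<\dots<t_N$ and $\varepsilon=\max_kF((t_{k-1},t_k])$. Define*
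$$w_0=\mathbf 1_{[0,\infty)},\qquad w_k=R_{t_k}P_{v(t_k)-v(t_{k-1})}w_{k-1}.$$
*Then $\|w_k-G(t_k,\cdot)\|_\infty\le\varepsilon$ for every $k$.*

*Proof of Lemma 6.* For $0\le t'<t$ and $h=v(t)-v(t')$, the Markov property gives
$$\begin{aligned}G(t,x)-P_hG(t',\cdot)(x)={}&\mathbb P(t'<\tau\le t,\ D=-1,\ W_{v(t)}>x)\\&-\mathbb P(t'<\tau\le t,\ D=1,\ W_{v(t)}\le x).\end{aligned} \tag{10}$$
The map $R_t$ is a contraction which fixes $G(t,\cdot)$. This proves the case $k=1$.

Assume the claim for $k-1\ge1$. For $\eta>0$, consider on $[t_{k-1},t_k]\times\mathbb R$ the continuous function
$$Z(t,x)=G(t,x)-P_{v(t)-v(t_{k-1})}w_{k-1}(x)-\eta\,(v(t)-v(t_{k-1})).$$
The function $w_{k-1}$ increases from $F_-(t_{k-1})$ to $1-F_+(t_{k-1})$. Hence $\limsup Z\le\varepsilon$ as $|x|\to\infty$, uniformly in $t$. Also $Z\le\varepsilon$ at $t=t_{k-1}$.

If $\sup Z>\varepsilon$, the supremum is attained at some $(t,x)$ with $t>t_{k-1}$. There $G(t,x)>F_-(t_{k-1})+\varepsilon\ge F_-(t)$, so $x>-a(t)-g$. As $t'\uparrow t$, the first event in (10) requires $W$ to rise by a fixed amount within time $h$. Its probability is $o(h)$. Thus, for small $h$,
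$$Z(t,x)\le P_hZ(t',\cdot)(x)-\eta h+o(h)<\sup Z,$$
which is a contradiction.

Letting $\eta\to0$ gives $G(t_k,\cdot)-P_{v(t_k)-v(t_{k-1})}w_{k-1}\le\varepsilon$. The lower bound $-\varepsilon$ follows by symmetry. It remains to apply $R_{t_k}$. □

*Proof of Proposition 1.* For nondecreasing functions with values in $[0,1]$, write $w\succeq\tilde w$ if there are no $x<x'$ and $y$ such that
$$w(x)>\tilde w(x+y)\quad\text{and}\quad w(x')<\tilde w(x'+y). \tag{11}$$
This relation passes to pointwise limits, and $\mathbf 1_{[0,\infty)}\succeq\tilde w$ always holds. It has two further properties.

First, $P_h$ preserves it. Indeed, $f=w-\tilde w(\cdot+y)$ either has constant sign, or is nonpositive to the left of some $x_0$ and nonnegative to its right. In the second case, $e^{(x-x_0)^2/(2h)}P_hf(x)$ is nondecreasing in $x$.

Second, $w\succeq\tilde w$ implies $R_tw\succeq R_{\tilde t}\tilde w$ when $t\le\tilde t$. Indeed, (11) for the truncated functions gives
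$$F_-(\tilde t)\le R_{\tilde t}\tilde w(x+y)<R_tw(x)\le R_tw(x')<R_{\tilde t}\tilde w(x'+y)\le1-F_+(\tilde t).$$
So $R_t$ does not change $w(x)$ or $w(x')$. Also $R_{\tilde t}$ does not lower $\tilde w(x+y)$ and does not raise $\tilde w(x'+y)$. Then (11) holds for $w$ and $\tilde w$, which is excluded.

Let $(a_1,v_1)$ and $(a_2,v_2)$ have the same exit law on $(0,T]$, and suppose that $v_1>v_2$ somewhere on $(0,T]$. Choose $\lambda\in(0,1)$ such that $\lambda^2v_1-v_2$ has a positive maximum on $[0,T]$, attained at $T'$. The pair $(\tilde a,\tilde v)=(\lambda a_1,\lambda^2v_1)$ has the same exit law from $(-\lambda g,\lambda g)$. Moreover,
$$\tilde v(T')-\tilde v(t)\ge v_2(T')-v_2(t)\qquad\text{for }t\le T'.$$
For $0\le k\le N$, define $t_k$ and $\tilde t_k$ by
$$v_2(T')-v_2(t_k)=\tilde v(T')-\tilde v(\tilde t_k)=(1-k/N)\,v_2(T').$$
Then $t_0=0$ and $t_k\le\tilde t_k$. Complete the second grid on $[0,\tilde t_0]$ so that its mesh tends to zero as $N\to\infty$.

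From $t_0$ and $\tilde t_0$ onward, the two recursions of Lemma 6 use the same heat operators. The two properties above and Lemma 6 therefore give $G_2(T',\cdot)\succeq\tilde G(T',\cdot)$. But these functions rise between the same two values, over intervals of lengths $2g$ and $2\lambda g$. Align the centers of the intervals, and take the endpoints of the shorter one as $x$ and $x'$. This gives (11), a contradiction.

By symmetry, $v_1=v_2$ on $(0,T]$. The recursion of Lemma 6 is then the same for both pairs. Hence $G_1=G_2$, and so $a_1=a_2$ on $(0,T]$. □

### 7.3. Existence and sharpness

A sequence of inputs *converges* to a target if every nonempty open subinterval of $(0,\infty)$ eventually contains a grid point, and $\sum_{t_k\le t}q_k^\pm\to F_\pm(t)$ for every $t$. Let $a_n,v_n$ be the step functions of Section 3, and put
$$X^n_t=a_n(t)+W_{v_n(t)},\qquad T^n_\pm=\inf\{t>0:\pm X^n_t\ge g\}.$$
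By (4),
$$\mathbb P(T_\pm^n\le t,\ T_\pm^n<T_\mp^n)\to F_\pm(t). \tag{12}$$
For fixed $T$ and large $n$, the corridor restricted to $(0,v_n(T)]$ satisfies the assumption of Lemma 1 with $\alpha=(1-F(T))/2$.

**Lemma 7.** *Suppose that the inputs converge to a target. Along a subsequence, $v_n$ converges locally uniformly to a continuous function $v$ with $v(0)=0$. Along the same subsequence, the graphs of $a_n$ converge in the Kuratowski sense to a closed set with nonempty, locally bounded vertical sections. Let $\overline a(t)$ and $\underline a(t)$ be the largest and smallest points of the section at $t$, and put*
$$T_+=\inf\{t>0:\overline a(t)+W_{v(t)}\ge g\},\qquad T_-=\inf\{t>0:\underline a(t)+W_{v(t)}\le-g\}.$$
*If $v$ is strictly increasing, then $T_\pm>0$ almost surely, $T^n_\pm\to T_\pm$ in probability in $[0,\infty]$, and*
$$\mathbb P(T_\pm\le t,\ T_\pm<T_\mp)=F_\pm(t).$$

*Proof of Lemma 7.* By Lemma 1, $a_n$ and $v_n$ are uniformly bounded on bounded sets. The subsequence exists by Helly's theorem and the compactness of Kuratowski convergence. Lemma 1 also gives
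$$\alpha\,\mathbb P(|W_{v(t')-v(t)}|\ge g)\le F(t')-F(t)\qquad\text{for }0\le t<t'\le T.$$
So $v$ is continuous, and the convergence of $v_n$ is locally uniform. The function $\overline a$ is upper semicontinuous and $\underline a$ is lower semicontinuous.

Suppose that $v$ is strictly increasing. For $0<t<t'$, the maximum of $\overline a+W_v$ on $[t,t']$ is the sum of $W_{v(t)}$ and an independent variable. It therefore has no atoms, as in Lemma 6.2 of Ekström and Janson (2016). Almost surely, it differs from $g$ for all rational $t<t'$.

If this maximum exceeds $g$, then $\limsup T_+^n\le t'$. Hence $\limsup T_+^n\le T_+$. By (12), $\mathbb P(T_+<t)\le F(t)$, so $T_+>0$. If the maximum is less than $g$, then $X^n<g$ on $[t,t']$ for large $n$. Since $\limsup\mathbb P(T_+^n\le t)\le F(t)$, and $t$ can be arbitrarily small, $T_+^n\to T_+$ in probability. The same argument applies to $T_-$.

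By (12), $\mathbb P(T_+\wedge T_->t)=1-F(t)>0$. Thus $\overline a(t)-\underline a(t)<2g$ for every $t>0$. By semicontinuity, $T_+$ and $T_-$ cannot be equal and finite. We can now pass to the limit in (12). □

**Lemma 8.** *Suppose that the inputs converge to a target and that $K$ satisfies (1). Suppose that, on each compact interval of $(0,\infty)$, the measures $\sum_kq_k^\pm\delta_{t_k}$ are $K$-balanced for large $n$, with a constant independent of $n$. Then the target has a solution $(a,v)$. Moreover, $v_n\to v$ uniformly on bounded sets, and $a_n\to a$ uniformly on compact subsets of $(0,\infty)$.*

*Proof of Lemma 8.* Take a subsequence as in Lemma 7. For $0<t<t'$, Lemma 5(i) with $u=v_n(t)$ and $u'=v_n(t')$ gives $v(t')>v(t)$. So $v$ is strictly increasing.

Fix $0<t_*<t^*<T$. Apply Lemma 4 to the corridor restricted to $(0,v_n(T)]$, with $s_*=v_n(t_*)$ and $\delta=(v(t^*)-v(t_*))/3$. For large $n$,
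$$|a_n(t)-a_n(t')|\le\omega(|v_n(t)-v_n(t')|)\qquad\text{for }t,t'\in[t^*,T].$$
Hence $\overline a=\underline a=:a$ on $(0,\infty)$, the function $a$ is continuous, and $a_n\to a$ locally uniformly. By Lemma 7, $(a,v)$ is a solution. By Proposition 1, all subsequential limits coincide, so the whole sequence converges. □

*Proof of Theorem 1(a).* Apply Lemma 8 with $t_k=k/n$ and $q_k^\pm=F_\pm((t_{k-1},t_k])$ for $k\le n^2$. Uniqueness follows from Proposition 1. □

*Proof of Theorem 1(b).* Put $\gamma_j=K(2^{j/2})^{-1/2}$. These numbers are nonincreasing, and they are summable because (1) fails. Define
$$s_j=1-2^{-j},\qquad \delta_j=\eta\Big(1+\sum_{i\ge j}\gamma_i\Big),$$
where $\eta>0$ is so small that $\delta_1\le g/2$. Let $c$ be piecewise linear on $[0,1)$, with $c(0)=0$ and $c(s_j)=(-1)^j\delta_j$ for $j\ge1$. It has no limit at $1$, and $\int_0^{s_j}c'^2\le g^22^{j+1}$.

On $(0,1)$, let $F_\pm$ be the exit law of this corridor. Since $|c|\le g/2$, its total mass is less than one. Give both measures the same multiple of $e^{-t}$ as density on $[1,\infty)$, so that the total mass is one. By the Cameron–Martin theorem, both measures are equivalent to Lebesgue measure. By Proposition 1, a solution would satisfy $a=-c$ on $(0,1)$. So there is no solution.

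It remains to check (3). This is clear for $J\subset[1,\infty)$. Let $J\subset(0,1)$ have its left endpoint in $[s_j,s_{j+1})$. Then
$$L_\pm(J)\le4L(J)+C2^j. \tag{13}$$
Indeed, if $J\subset(0,s_{j+2}]$, this is (7). Otherwise $J$ contains $(s_{j+1},s_{j+2})$, whose $\nu^0$-mass is at least a constant times $2^{-j}$. The first inequality in (7) then applies to that subinterval.

Let $j\ge3$. After $s_j$ we have $|c|\le\delta_j$. At $s_{j-2}$ and $s_{j-1}$, the function $c$ takes values of opposite signs and of modulus at least $\delta_j+\eta\gamma_j$. So an exit on a given side during $[s_j,1)$ requires $W$ to move by $\eta\gamma_j$ toward that side after one of these two times. At most $2^{2-j}$ units of time are available. Therefore
$$F([s_j,1))\le2\exp(-\eta^2\gamma_j^22^{j-3}),\qquad L(J)\ge\eta^2\gamma_j^22^{j-3}.$$
Since $\gamma_j^2\ge2^{-j/8}/K(1)$, we have $L(J)\ge2^{j/2}$ for large $j$. Then $K(L(J))\ge\gamma_j^{-2}$ and $\Psi(L(J))\ge\eta^22^{j-3}$. With (13), this proves (3) for large $j$. For bounded $j$, (13) is enough.

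Finally, suppose that $1\in J$. One of $J\cap(0,1)$ and $J\cap[1,\infty)$ carries at least half of $F(J)$. Applying (3) to that part gives (3) for $J$ with a larger constant. □

### 7.4. Smooth coefficients

We write $\mathcal C^\beta$ for the parabolic Hölder space of order $\beta$ in space and $\beta/2$ in time. We use the standard $W^{2,1}_q$ and Schauder estimates (Ladyzhenskaya, Solonnikov and Ural'ceva (1968), Chapter IV). All estimates below are local.

*Proof of Theorem 2.* Suppose first that $a,v$ are smooth and $v'>0$. The density $p$ of $X_t$ on $\{\tau>t\}$ is a positive solution of $p_t=\frac12v'p_{xx}-a'p_x$ on $(-g,g)$ with zero boundary values. It is smooth up to the boundary. The exit densities $\mp\frac12v'(t)p_x(t,\pm g)$ are smooth, and positive by Hopf's lemma.

Conversely, let the target have smooth positive densities $f_\pm$. It is $1$-balanced, so it has a unique solution by Theorem 1. Put
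$$t(s)=v^{-1}(s),\qquad c(s)=-a(t(s)),\qquad \ell(s)=\log\frac{f_+(t(s))}{f_-(t(s))}.$$
Then $\nu_+=e^\ell\nu_-$, the function $\ell$ is continuous, and $|d\ell|\le C\,d\nu$ locally.

Now let $p(s,\cdot)$ be the density of $W_s$ on $\{\theta>s\}$. It is bounded by the Gaussian density and vanishes outside the corridor. Inside, it is a smooth positive solution of the heat equation. It is log-concave in space, by the theorem of Prékopa (1973) for finitely many monitoring times and a decreasing limit. Itô's formula gives, in the sense of distributions,
$$(\partial_s-\tfrac12\partial_x^2)p=-\nu_+(ds)\,\delta_{c(s)+g}-\nu_-(ds)\,\delta_{c(s)-g}. \tag{14}$$

We glue the two boundaries. On $\{|y-c(s)|<2g\}$, set
$$U(s,y)=e^{\ell(s)}p(s,y-g)-p(s,y+g).$$
This function has the sign of $y-c(s)$, and its two terms are $U^+$ and $U^-$. The two measures on the curve $y=c(s)$ cancel, so
$$(\partial_s-\tfrac12\partial_y^2)U=U^+\,d\ell. \tag{15}$$

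*Step 1: $\ell$ is Lipschitz.* Near a point of the curve, take a smooth cutoff $\chi(s,y)\ge0$ which equals one near that point and whose $y$-derivative vanishes near the curve. Then $V=\chi U$ satisfies (15) with an additional bounded source. By Duhamel's formula,
$$V(s,\cdot)=V_0(s,\cdot)+\int_0^sP_{s-u}V^+(u,\cdot)\,d\ell(u),$$
where $V_0$ is Lipschitz in $y$, uniformly in $s$. Hence $N(s)=\|V(s,\cdot+z)-V(s,\cdot)\|_{L^\infty}$ satisfies $N(s)\le C|z|+\int_0^sN\,|d\ell|$. Gronwall's lemma on the time support of $\chi$ gives $N(s)\le C'|z|$. Since $U$ changes sign on the curve, $p(s,\cdot)$ is Lipschitz on $\mathbb R$, with a constant $C_2$ locally uniform in $s$.

Let $\beta$ be smooth and convex, vanishing near $0$, with $0\le\beta'\le1$. Since $p(s,\cdot)$ is unimodal,
$$-\frac d{ds}\int\beta(p)\,dx=\frac12\int\beta''(p)\,p_x^2\,dx\le\frac{C_2}2\int|\partial_x\beta'(p)|\,dx\le C_2.$$
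Letting $\beta$ tend to the identity on $[0,\infty)$ gives $\nu(ds)\le C_2\,ds$. Thus $\ell$ is Lipschitz.

*Step 2: the zero of $U$ is simple.* Now $U_s=\frac12U_{yy}+\ell'\mathbf 1_{\{U>0\}}U$, with a bounded coefficient. So $U\in W^{2,1}_q$ for every finite $q$, and $U\in\mathcal C^{1+\gamma}$ for every $\gamma<1$.

We use the theorem of Angenent (1988). For a solution of such an equation on a rectangle, not vanishing on the lateral sides, the number of zeros drops strictly at any time when there is a multiple zero. Here there is exactly one zero at every time. Hence $U_y(s,c(s))>0$.

The singular part of $(\partial_s-\frac12\partial_y^2)U^-$ is $-\frac12U_y(s,c(s))\,ds\,\delta_{c(s)}$. Comparing with (14) gives
$$\frac d{ds}F_+(t(s))=\tfrac12U_y(s,c(s))>0. \tag{16}$$
Consequently, whenever $s\mapsto U_y(s,c(s))$ is of class $C^\gamma$, so are $t'$ and $\ell'$. This already holds for $\gamma=1/4$. Schauder's estimate applied to (15) gives $U\in\mathcal C^{5/2}$.

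*Step 3: higher regularity.* For $z$ near $0$, define $Y$ by $U(s,Y(s,z))=z$. Then $Y\in\mathcal C^{5/2}$, $c=Y(\cdot,0)$, $U_y(s,c(s))=1/Y_z(s,0)$, and
$$Y_s=\frac{Y_{zz}}{2Y_z^2}-\ell'(s)\,z^+\,Y_z. \tag{17}$$
Assume that $\partial_s^iY\in\mathcal C^{5/2}$ for $i\le k$, and put $Z=\partial_s^kY$. Then $Z_z(\cdot,0)\in C^{3/4}$, so $\ell^{(k+1)}\in C^{3/4}$ by (16).

Differentiate (17) $k$ times in $s$, and apply the difference operator $\Delta f=f(\cdot+h)-f$ in $s$. By the mean value formula, $\Delta Z$ solves a linear uniformly parabolic equation with coefficients bounded in $\mathcal C^{1/2}$. Its source is $\Delta\ell^{(k+1)}$ times a function bounded in $\mathcal C^{1/2}$, plus a term which is $O(h)$ in $\mathcal C^{1/2}$. Also $\|\Delta Z\|_\infty=O(h)$. Schauder's estimate gives
$$\|\Delta Z\|_{\mathcal C^{2+\gamma}}\le C\big(h+\|\Delta\ell^{(k+1)}\|_{C^{\gamma/2}}\big),\qquad\gamma\in\{1/4,1/2\}. \tag{18}$$

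For $\gamma=1/4$, the right side is $O(h^{5/8})$, and the left side controls the $C^{5/8}$ norm of $\Delta Z_z(\cdot,0)$. So the second differences of $Z_z(\cdot,0)$ are $O(h^{5/4})$, that is, $Z_z(\cdot,0)\in C^{5/4}$. By (16), $\ell^{(k+1)}\in C^{5/4}$. For $\gamma=1/2$, the right side of (18) is now $O(h)$. Hence $\partial_sZ\in\mathcal C^{5/2}$.

By induction, $c$ and $t$ are smooth, and $t'>0$ by (16). Therefore $v$ and $a=-c\circ v$ are smooth, and $v'>0$. □

### 7.5. The starting point

*Proof of Theorem 3.* We use the corridor $c=-a\circ v^{-1}$. Put $\Lambda(s)=-\log\nu((0,s])$, and define $\Lambda_\pm$ likewise.

Suppose that $c(0+)=0$. For small $\varepsilon>0$ and then small $s$, the reflection principle gives
$$2\mathbb P(W_s\ge g+\varepsilon)-2\mathbb P(W_s\ge3g-\varepsilon)\le\nu_\pm((0,s])\le2\mathbb P(W_s\ge g-\varepsilon).$$
Thus $2s\Lambda_\pm(s)\to g^2$, and the ratio tends to one.

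Conversely, suppose that $\Lambda_+\sim\Lambda_-$ at $0$. Then both are equivalent to $\Lambda$. Let $\gamma_0=\liminf_{s\to0}\sqrt{2s\Lambda(s)}$. Since $\nu((0,s])\ge\mathbb P(W_s\ge g-|c(s)|)$, it suffices to prove that $\gamma_0\ge g$.

Assume that $\gamma_0<g$, and put $C_3=5\sqrt{C_0}$. Take any $\gamma>\gamma_0$ and $\eta\in(0,1]$ with
$$\gamma(1+C_3\sqrt\eta)<g. \tag{19}$$
Let $\Gamma(s)=e^{-\gamma^2/(2s)}$. There are arbitrarily small $s'$ with $\nu((0,s'])>\Gamma(s')$. Maximize $\nu((0,\cdot])-\Gamma$ on $[0,s']$. We obtain a sequence of times $s\to0$ such that $\nu((0,s])>\Gamma(s)$ and
$$\nu([s-r,s])\ge\Gamma(s)-\Gamma(s-r)\ge(r/s)\,e^{-\gamma^2/s}\qquad\text{for }r\le s/2.$$
By balance and Lemma 2 with $h=\eta s$,
$$|c(u)-c(s)|\le C_3\gamma\sqrt\eta+o(1)\qquad\text{for }(1-\eta)s<u\le s.$$

By symmetry, we may assume that $c(s)\ge0$ along the sequence. By (19), the upper boundary then exceeds a fixed $\gamma'>\gamma$ on this interval. So $\nu_+(((1-\eta)s,s])\le e^{-\gamma'^2/(2s)}$. On the other hand, $\Lambda_+\sim\Lambda$ gives $\nu_+((0,s])\ge e^{-(\gamma^2+o(1))/(2s)}$. Subtracting, we get
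$$\nu_+((0,(1-\eta)s])\ge e^{-(\gamma^2+o(1))/(2s)}. \tag{20}$$

If $\gamma_0=0$, take $\eta=1$ and $\gamma$ small. Then (20) is absurd. If $\gamma_0>0$, fix $\eta<1$ so small that (19) holds for $\gamma$ near $\gamma_0$. Then (20) gives $\gamma_0\le\gamma\sqrt{1-\eta}$, which fails as $\gamma\downarrow\gamma_0$. □

*Proof of Corollary 1.* Put $dF_+=\pi\,dF$ and $dF_-=(1-\pi)\,dF$. On bounded time intervals, $F_\pm(J)/F(J)$ is bounded below. So this target is $1$-balanced on every $(0,T]$, and $\log F_+(t)/\log F_-(t)\to1$ at $0$. Apply Theorems 1, 3 and 2. □

### 7.6. Equivalent measures and consistency

*Proof of Theorem 4.* Use the inputs from the proof of Theorem 1(a), and a subsequence from Lemma 7. The measure $F_+\wedge F_-$ charges every open interval, and $q_k^+\wedge q_k^-\ge(F_+\wedge F_-)((t_{k-1},t_k])$. By Lemma 5(ii), $v$ is strictly increasing. Passing to a further subsequence, we may assume that $T_\pm^n\to T_\pm$ almost surely.

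A real function exceeds its left upper limit at only countably many points, and $F_+$ is atomless. Hence, almost surely on $\{T_+<T_-\}$,
$$\overline a(T_+)+W_{v(T_+)}=g.$$
On this event, for large $n$, the discrete exit is an upper exit at a grid point $t_\kappa\to T_+$, and $X^n_{t_\kappa}\ge g$. Thus $\liminf a_n(t_\kappa)\ge\overline a(T_+)$. For integer $T$, identity (4) and Fatou's lemma give
$$\liminf_n\int_0^Ta_n\,dF_+\ge\int_0^T\overline a\,dF_+.$$
Also $\limsup a_n\le\overline a$ pointwise, and the functions are uniformly bounded on $(0,T]$. Therefore $a_n\to\overline a$ in $L^1((0,T],F_+)$. In the same way, $a_n\to\underline a$ in $L^1((0,T],F_-)$.

Since $F_+$ and $F_-$ are equivalent, $\overline a=\underline a$ $F$-almost everywhere. Put $a=\overline a$. By semicontinuity, $a$ is continuous wherever $\overline a=\underline a$. The process $X=a+W_v$ stays in $(-g,g)$ before $T_+\wedge T_-$. When that time is finite, $X$ almost surely equals $g$ there on $\{T_+<T_-\}$, and $-g$ on $\{T_-<T_+\}$. Lemma 7 now gives (2). □

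*Proof of Theorem 5.* Apply Bernstein's inequality to the $O(n^2)$ intervals whose endpoints are $0$, $\infty$ or $F_\pm$-quantiles of order $j/n$. By the Borel–Cantelli lemma and monotonicity, almost surely for all large $n$ and all intervals $J$,
$$|\widehat F_\pm(J)-F_\pm(J)|\le\tfrac14F_\pm(J)+C\frac{\log n}n.$$
Every union $J$ of consecutive blocks has $\widehat F_\pm(J)\ge m_n/n$. By (5), for large $n$ all such unions satisfy
$$\tfrac12F_\pm(J)\le\widehat F_\pm(J)\le2F_\pm(J). \tag{21}$$

Since $m_n/n\to0$, every interval with rational endpoints eventually contains $m_n$ exits on each side, and hence a grid point. By the Glivenko–Cantelli theorem, the inputs converge to the target. By (21), they are $K$-balanced on compact intervals of $(0,\infty)$, with constants independent of $n$. Lemma 8 concludes the proof. □
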